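# On what the broadcast reveals in a class of consensus systems with a nonlinear input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus systems in which every agent adds the same broadcast signal, the sum of the derivatives of $n$ private convex costs. We ask how much of these costs one convergent run conceals when they are real analytic and the gain is small. Take any strongly ergodic sequence of averaging matrices under which the states are pairwise distinct infinitely often. Outside a countable set of gains and one common shift of the initial state, the run determines the derivatives up to a space of exponential polynomials of dimension at most $n(n-1)/2$. The bound is attained, and neither exception can be removed. For fixed networks under a non-resonance condition we compute the concealed space exactly. For a standard vehicle emission model, under further non-degeneracy conditions, the scalar broadcast alone determines the number of vehicles and, up to relabelling, all their recommended speeds.

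## 1 Introduction

This note concerns the discrete-time system

$$x(k+1)=P(k)x(k)-\mu\,u(k)\,e,\qquad u(k)=\sum_{i=1}^n f_i'(x_i(k)).\tag{1}$$

Here $x(k)\in\mathbb R^n$, the matrices $P(k)$ are row stochastic, $e$ is the vector of ones, $\mu>0$ is a gain, and $f_i$ is the convex cost of agent $i$. Liu, Wirth, Corless and Shorten [1] give conditions under which (1) inherits the stability of the scalar Lur'e system

$$y(k+1)=h(y(k)),\qquad h(y)=y-\mu\sum_i f_i'(y).\tag{2}$$

All agents then converge to the minimiser $y^*$ of $\sum_i f_i$.

A main motivation for (1) is privacy [1,2]. The costs enter only through the broadcast $u(k)$, and on the consensus line this signal depends on $\sum_i f_i$ alone. Before consensus is reached, however, the summands are evaluated at different points. Our question is what this transient discloses.

There is reason to expect that it discloses little. There are $n$ unknown functions, one number is published per step, and all states converge to a single point. We show that, for analytic costs, typically only finitely many parameters remain concealed.

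* Theorem 4 treats all strongly ergodic sequences, with no assumption on their rate of convergence. Outside countably many gains and finitely many common shifts of the initial state, it gives a necessary and sufficient condition for the concealed space to be finite-dimensional. That space then consists of exponential polynomials. Conversely, any given exponential polynomial can be concealed by a suitable network (Proposition 6).
* Theorems 8 and 9 treat fixed networks with real, non-resonant modes. For all but exceptional initial states they give the concealed space, a stability estimate, and the exact number of broadcasts needed in a finite linear model.
* Theorem 10 treats a listener who knows only $\mu$ and the sequence $u(k)$. Within an explicit class of non-degenerate runs on fixed networks, with non-polynomial costs, it shows when this listener can recover the number of agents, their states relative to $y^*$, and the network.

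These are results on identifiability. We do not claim a numerically efficient attack.

### 1.1 Comments on related literature

**(i) Reconstruction of costs.** Gade and Vaidya [3] recover polynomial costs in distributed gradient descent, and Farokhi et al. [4] study the recovery of a quadratic utility from gradient iterates. There the updates expose values of the gradient to be identified. In (1) no individual gradient is observed, and our main results assume no finite parametrisation.

**(ii) Attacks on aggregation.** Repeated sums can be separated when the set of participants changes [5,6], or when a malicious server has different users evaluate different models [7]. Here all agents take part in every sum and the observer is passive. The different evaluation points are produced by the protocol itself.

**(iii) Identification from one trajectory.** Boullé et al. [8] prove a zero-one law for finite analytic dictionaries. Theorem 9 uses the same principle, that a nonzero analytic determinant vanishes only on a null set, and also determines the kernel and the number of samples. Shumaylov et al. [9] study trajectories as sets of uniqueness, with emphasis on chaos. Scanlon [10] uses linearisation to describe analytic relations on an orbit near an attracting fixed point over a valued field. Lemma 7 is a real counterpart of that idea. Linearisation is unavailable under arbitrary switching, and we know of no earlier result like Theorem 4.

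**(iv) Webs and ridge functions.** Identities $\sum_i g_i(x_i)=0$ on a surface are the abelian relations of web geometry [11]. Lemma 3 combines Bol's rank bound with an observation of Marín, Pereira and Pirio [12]. The dimension count in Theorem 8 is the classical one for parallel webs [11], and Theorem 10 uses the uniqueness of ridge sums modulo polynomials [13]. Our main task is to obtain an identity on a surface from one that holds only along a convergent sequence.

## 2 Notation, Conventions and Preliminary Results

### 2.1 Notation

Let $n\ge2$. For $x\in\mathbb R^n$ write $x=\bar xe+x_\perp$ with $x_\perp\in e^\perp$. Put $\Phi(k)=P(k-1)\cdots P(0)$. The sequence $\{P(k)\}$ is *strongly ergodic* if $\Phi(k)$ converges to a matrix with equal rows.

Throughout, the costs are $C^2$ on an open interval $J$, there is $y^*\in J$ with $\sum_if_i'(y^*)=0$, and

$$0<f_i''\le\kappa_i\ \text{ on }J,\qquad 0<\mu\sum_i\kappa_i<1.\tag{3}$$

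Thus $\lambda:=h'(y^*)=1-\mu\sum_if_i''(y^*)$ lies in $(0,1)$. A *run* is a solution of (1) that stays in $J^n$ and converges to $y^*e$. By [1], every solution is a run if $J=\mathbb R$, the $f_i''$ are bounded away from zero, and $\{P(k)\}$ is strongly ergodic.

For a tuple $g=(g_1,\dots,g_n)$ of functions on $J$, put $R_g(x)=\sum_ig_i(x_i)$. The *concealed space* of a run is

$$\mathcal H=\{g:\ g_i\text{ real analytic on }J,\ \ R_g(x(k))=0\text{ for all }k\}.$$

Two tuples of analytic costs $f,\tilde f$ generate the same states and broadcasts if and only if $\tilde f'-f'\in\mathcal H$. Moreover, if $g\in\mathcal H$ and $\epsilon$ is small, the derivatives $f'+\epsilon g$ still satisfy the standing assumptions on a subinterval containing the run. So $\mathcal H$ is what remains unknown to an observer of the run. Such an observer needs only $\mu$, the matrices, $x(0)$ and the broadcast.

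Every constant tuple in $e^\perp$ lies in $\mathcal H$, so $\dim\mathcal H\ge n-1$.

An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

### 2.2 Facts about shifted runs

**Lemma 1.** *Fix $\{P(k)\}$ and $x_0$, and put $w(k)=(\Phi(k)x_0)_\perp$. Every run starting in $x_0+\mathbb Re$ has $x(k)_\perp=w(k)$, whatever the costs and gain. Two different such runs with the same costs and gain satisfy $x(k)-\tilde x(k)=\delta(k)e$, where*

$$\delta(k)\ne0\ \text{ for all }k,\qquad k^{-1}\log|\delta(k)|\to\log\lambda.\tag{4}$$

*Proof.* Since $P(k)e=e$, induction gives $x(k)\in\Phi(k)x_0+\mathbb Re$. By the mean value theorem,

$$\delta(k+1)=\Big(1-\mu\sum_if_i''(\xi_i(k))\Big)\delta(k)$$

with $\xi_i(k)\to y^*$. The factor is positive by (3) and tends to $\lambda$. ∎

### 2.3 Facts about analytic functions

We use the following standard properties of bounded subanalytic sets [14,15,16].

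* **(S1)** They include the subsets of a compact box given by finitely many equations and inequalities between functions analytic near the box. The class is closed under finite unions, intersections, differences, products, closures and linear images.
* **(S2)** Closures and linear images do not increase dimension. A set with finite fibres over $\mathbb R^m$ has dimension at most $m$.
* **(S3)** If $0\in\overline Z$, there is an analytic curve $\omega$ on $(-1,1)$ with $\omega(0)=0$ and $\omega((0,1))\subset Z$.
* **(S4)** A compact subanalytic set is the image, under an analytic map, of a compact analytic manifold of the same dimension [14, Theorem 0.1].
* **(S5)** Suppose an analytic function on a manifold vanishes identically on no component. After composition with a proper surjective analytic map from a manifold of the same dimension, it is locally a monomial times a nowhere zero function [14, Corollary 4.9].

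The next lemma is a form of the known dimension bound for logarithmic limit sets; compare [17].

**Lemma 2.** *Let $Y\subset\mathbb R^n$ be bounded and subanalytic with $\dim Y<n$. Suppose that $(\delta_1(k),\dots,\delta_n(k))\in Y$ for infinitely many $k$, that all $\delta_j(k)\neq0$, and that $k^{-1}\log|\delta_j(k)|\to\ell_j\in\mathbb R$. Then $\ell_1,\dots,\ell_n$ are linearly dependent over $\mathbb Q$.*

*Proof.* Write $\overline Y=\varphi(\mathcal M)$ as in (S4). Discard the components of $\mathcal M$ on which $\varphi_1\cdots\varphi_n\equiv0$, since they contain no preimage of our points. Apply (S5) to this product.

Choose preimages of the points and pass to a convergent subsequence. Near its limit there are coordinates $z_1,\dots,z_r$, with $r<n$, in which the product is a monomial times a unit. By unique factorisation, $\varphi_j=z^{\alpha_j}U_j$ with $U_j$ nowhere zero.

As $r<n$, there are integers $m_j$, not all zero, with $\sum_jm_j\alpha_j=0$. Along the subsequence, $\prod_j|\delta_j(k)|^{m_j}=\prod_j|U_j|^{m_j}$ has a finite positive limit. Taking logarithms and dividing by $k$ gives $\sum_jm_j\ell_j=0$. ∎

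**Lemma 3.** *Let $\omega_1,\dots,\omega_q$ be analytic near $\tau_0$, with pairwise distinct derivatives at $\tau_0$. The tuples of analytic germs $(G_1,\dots,G_q)$ that satisfy*

$$\sum_{b=1}^qG_b(s+\omega_b(\tau))=0\quad\text{for }(s,\tau)\text{ near }(s_0,\tau_0)$$

*form a space of dimension at most $\binom q2$, and each $G_b$ is an exponential polynomial. If the $\omega_b$ are affine, each $G_b$ is a polynomial.*

*Proof.* Put $\hat G_b(s)=G_b(s+\omega_b(\tau_0))$. Differentiate the identity $a$ times in $\tau$ at $\tau_0$, for $a=0,\dots,q-1$. This gives $Q(d/ds)\hat G=0$, where $Q_{ab}(\xi)$ is a polynomial of degree at most $a$ whose coefficient of $\xi^a$ is $\omega_b'(\tau_0)^a$.

Hence $\det Q$ has degree exactly $\binom q2$, its leading coefficient being a Vandermonde determinant. The solutions of such a system form a space of dimension $\deg\det Q$, and each component is annihilated by $\det Q(d/ds)$ [18, Section 3.2]. For affine $\omega_b$, $\det Q$ is a monomial. ∎

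## 3 Disclosure under Feedback

### 3.1 Switched Networks

At time $k$, partition the agents into *clusters* of equal state. By Lemma 1 this partition depends only on $w(k)$. A cluster or a partition is *recurrent* if it occurs at infinitely many times. For a set $B$ of agents put $g_B=\sum_{i\in B}g_i$.

**Theorem 4.** *Let $\{P(k)\}$ be strongly ergodic and let $x_0\in\mathbb R^n$. There is a countable set $\Lambda\subset(0,1)$, depending only on these data, with the following property. Whenever the costs and gain satisfy (3) and $\lambda\notin\Lambda$, all but at most $n$ of the runs starting in $x_0+\mathbb Re$ satisfy (i) and (ii).*

*(i) For every $g\in\mathcal H$ and every recurrent cluster $B$, the function $g_B$ is an exponential polynomial.*

*(ii) $\mathcal H$ is finite-dimensional if and only if the indicator vectors of the recurrent clusters span $\mathbb R^n$. In that case it consists of tuples of exponential polynomials.*

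*If the states are pairwise distinct at infinitely many times, then for all but at most one of these runs $\mathcal H$ consists of tuples of exponential polynomials and*

$$\dim\mathcal H\le n(n-1)/2.\tag{5}$$

For given costs, $\lambda$ is a nonconstant affine function of $\mu$, so only countably many gains are excluded.

The idea is as follows. Suppose two shifted runs each satisfy an analytic relation that restricts their mean. The gap between them is then, up to finitely many choices, a function of $w(k)$. That gap decays at rate $\lambda$, and a sequence in the $(n-1)$-dimensional space $e^\perp$ can account for at most $n-1$ independent rates.

*Proof.* Fix a recurrent partition $\pi$, and a nonprincipal ultrafilter on $\mathbb N$ that contains the set of times at which $\pi$ occurs. Say that a property holds for *most* $k$ if it holds on a member of the ultrafilter. Then every property or its negation holds for most $k$. Finitely many properties that hold for most $k$ hold simultaneously for most $k$, and so for infinitely many $k$.

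*Step 1: the excluded rates.* Call a real sequence $\delta$ *tied* if there is a bounded subanalytic set $X\subset e^\perp\times\mathbb R$, with finite fibres over $e^\perp$, such that $(w(k),\delta(k))\in X$ for most $k$. Let $\Lambda_\pi$ be the set of $\lambda\in(0,1)$ for which some tied sequence satisfies (4).

Take $\lambda_1,\dots,\lambda_n\in\Lambda_\pi$, with sequences $\delta_j$ and sets $X_j$. The set

$$\{(w,t_1,\dots,t_n):\ (w,t_j)\in X_j\text{ for all }j\}$$

has finite fibres over $e^\perp$. Its projection $Y$ to the last $n$ coordinates therefore has dimension at most $n-1$. Also $Y$ contains $(\delta_j(k))_j$ for most $k$. By Lemma 2 the numbers $\log\lambda_j$ are rationally dependent.

Thus $\log\Lambda_\pi$ spans a rational vector space of dimension at most $n-1$, and $\Lambda_\pi$ is countable. Let $\Lambda$ be the union of these sets over the finitely many recurrent partitions.

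*Step 2: at most one run is exceptional for $\pi$.* Fix costs and a gain with $\lambda\notin\Lambda$. Choose $\epsilon>0$ with $[y^*-2\epsilon,y^*+2\epsilon]\subset J$. Put $J_0=[y^*-\epsilon,y^*+\epsilon]$ and $D=\{w\in e^\perp:\|w\|_\infty\le\epsilon\}$. For an analytic tuple $g$ let

$$Z_g=\{w\in D:\ R_g(se+w)=0\text{ for all }s\in J_0\}.$$

This set is subanalytic by (S1). Call a run *exceptional for $\pi$* if its concealed space contains a $g$ with $w(k)\notin Z_g$ for most $k$.

Suppose that two different runs $x,\tilde x$ are exceptional, with witnesses $g,\tilde g$. Consider

$$X=\{(w,s-\tilde s):\ w\in D\setminus(Z_g\cup Z_{\tilde g}),\ \ s,\tilde s\in J_0,\ \ R_g(se+w)=R_{\tilde g}(\tilde se+w)=0\}.$$

This set is bounded and subanalytic. Its fibres are finite, because a nonzero analytic function has finitely many zeros in $J_0$. Both runs converge to $y^*e$. Taking $s,\tilde s$ to be their means therefore shows that the gap $\delta$ of Lemma 1 is tied. Then (4) gives $\lambda\in\Lambda_\pi$, a contradiction.

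*Step 3: the other runs.* Let the run be non-exceptional for $\pi$, and take any finite family $g^1,\dots,g^r\in\mathcal H$. Let $Z$ be the set of $w\in\bigcap_jZ_{g^j}$ whose partition into equal entries is $\pi$. It contains $w(k)$ for most $k$, and $w(k)\to0$. So (S3) supplies an analytic curve $\omega$ with $\omega(0)=0$ and $\omega((0,1))\subset Z$.

Write $\omega_B$ for the common entry of $\omega$ on $B\in\pi$. For $B\ne B'$, the function $\omega_B-\omega_{B'}$ vanishes at $0$ and nowhere on $(0,1)$. Its derivative therefore has only isolated zeros. Hence the derivatives of the $\omega_B$ are pairwise distinct at some $\tau_0\in(0,1)$. For every $g$ in the span of the $g^j$,

$$\sum_{B\in\pi}g_B(s+\omega_B(\tau))=0\qquad(s\in J_0,\ 0<\tau<1).$$

Apply Lemma 3. Since the finite family was arbitrary, the image of $\mathcal H$ under $g\mapsto(g_B)_{B\in\pi}$ has dimension at most $\binom{|\pi|}2$ and consists of exponential polynomials.

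*Step 4: conclusion.* Taking for $\pi$ the partition into singletons proves the last assertion of the theorem.

In general, every recurrent cluster belongs to a recurrent partition. Choose at most $n$ recurrent partitions whose blocks have the same linear span as all recurrent clusters, and discard their exceptional runs. For the remaining runs, Step 3 gives (i). It also gives finite dimension and exponential polynomial components when the span is $\mathbb R^n$.

Otherwise, take $c\neq0$ orthogonal to the span. From some time $k_0$ on, all clusters are recurrent, so $\sum_ic_i\phi(x_i(k))=0$ for $k\ge k_0$ and every function $\phi$. Thus $c\phi\in\mathcal H$ for every polynomial $\phi$ that vanishes at the finitely many points $x_i(k)$ with $k<k_0$. Hence $\dim\mathcal H=\infty$. ∎

**Remark 5.** Neither exception can be dropped. Take $f_i(y)=y^2/2$ and $P=\rho I+(1-\rho)ee^T/n$ with $0<\rho<1$. Let $x_0\in e^\perp$ have distinct entries. The run from $x_0+te$ is $x(k)=t\lambda^ke+\rho^kx_0$. If $t=0$ or $\lambda=\rho$, then $x(k)=\rho^kx(0)$. In both cases $\mathcal H$ contains $cy^m$ whenever $\sum_ic_ix_i(0)^m=0$, and so has infinite dimension.

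The class of exponential polynomials in Theorem 4 cannot be reduced either.

**Proposition 6.** *Let $\mathcal V$ be a space of exponential polynomials of finite dimension $q\ge1$ that is closed under differentiation, and let $n\ge q+2$. There are a strongly ergodic sequence of positive doubly stochastic matrices and an arbitrarily small $x_0$ such that every run starting in $x_0+\mathbb Re$ has the following properties. Its states are pairwise distinct at all times. For each agent $i$ and each $\phi\in\mathcal V$, there is $g\in\mathcal H$ with $g_i=\phi$.*

*Proof.* Let $A$ be differentiation on $\mathcal V$, so that $\exp(yA)$ is translation by $y$. For $c\in\mathcal V^*$ define $(T_c\phi)(y)=c\exp(yA)\phi$. Since $c$ is a combination of point evaluations, $T_c$ maps $\mathcal V$ to itself. Evaluation at $0$ gives the identity, so $\det T_c$ is a nonzero polynomial in $c$.

Choose $v\in e^\perp$ with distinct entries. As $n\ge3$, no standard basis vector $e_i$ lies in $\operatorname{span}\{e,v\}$. Also $n-2\ge q$. A generic linear map $C:\mathbb R^n\to\mathcal V^*$ with $Ce=Cv=0$ is therefore onto, and has every $T_{c_i}$ invertible, where $c_i=Ce_i$. Define

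$$\Psi:e^\perp\to\mathcal V^*,\qquad\Psi(w)=\sum_ic_i\int_0^{w_i}\exp(sA)\,ds.$$

The derivative of $\Psi$ at $0$ is $C|_{e^\perp}$, which is onto and annihilates $v$. By the implicit function theorem there is a curve $\omega(\tau)=\tau v+O(\tau^2)$ in $e^\perp$ on which $\Psi=0$. On this curve,

$$\sum_ic_i\exp(\omega_iA)=Ce+\Psi(\omega)A=0.$$

So for every $\phi\in\mathcal V$, the tuple $g=(T_{c_i}\phi)_i$ satisfies $R_g(se+\omega(\tau))=0$ for all $s$.

Choose small $\tau_k\downarrow0$ such that the vectors $w(k)=\omega(\tau_k)$ have distinct entries and $\|w(k+1)\|_2\le\|w(k)\|_2/(2n)$. Set $x_0=w(0)$ and

$$P(k)=\frac{ee^T}n+\frac{w(k+1)w(k)^T}{\|w(k)\|_2^2}.$$

These matrices are doubly stochastic with entries at least $1/(2n)$, so the sequence is strongly ergodic. Since $P(k)w(k)=w(k+1)$, Lemma 1 shows that all the tuples $(T_{c_i}\phi)_i$ lie in $\mathcal H$. Each $T_{c_i}$ is onto, which proves the claim. ∎

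### 3.2 Fixed Networks

For the rest of Section 3 the costs are analytic, and $P(k)=P$ is a constant, strongly ergodic sequence. We consider runs with

$$x(0)=ce+v_1+\dots+v_d,\qquad Pv_l=\rho_lv_l,\qquad v_l\ne0,$$

where $d\geq1$ and the $\rho_l$ are real with $0<|\rho_l|<1$. Put $\rho_0=\lambda$. We assume the non-resonance condition

$$\log|\rho_0|,\dots,\log|\rho_d|\ \text{ are linearly independent over }\mathbb Q.\tag{6}$$

The products $\rho^\alpha=\prod_{l=0}^d\rho_l^{\alpha_l}$, for $\alpha\in\mathbb N^{d+1}$, are then pairwise distinct.

Let $K=\operatorname{span}\{e,v_1,\dots,v_d\}$. Let $K_m$ be the span of the entrywise products of $m$ vectors of $K$, with $K_0=\mathbb Re$. Associate with agent $i$ the point $p_i=(v_{1,i},\dots,v_{d,i})\in\mathbb R^d$. These points are distinct if the entries of $x(0)$ are.

On $K$ use coordinates $(\sigma,z)\in\mathbb R\times\mathbb R^d$ defined by $x_i=y^*+\sigma+\langle p_i,z\rangle$. System (1) becomes the map

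$$F(\sigma,z)=\big(\sigma-\mu R(\sigma,z),\ \rho_1z_1,\dots,\rho_dz_d\big),\qquad R(\sigma,z)=\sum_if_i'\big(y^*+\sigma+\langle p_i,z\rangle\big).\tag{7}$$

Its multipliers at the origin are $\rho_0,\dots,\rho_d$. Poincaré's theorem [19] states that an analytic map is analytically linearisable at a fixed point whose multipliers satisfy $0<|\rho_l|<1$ and $\rho_l\ne\rho^\alpha$ for $|\alpha|\ge2$.

So there is an analytic function $\zeta$ near the origin with $\zeta\circ F=\lambda\zeta$ and $d\zeta(0)\neq0$. The differentials of $\zeta,z_1,\dots,z_d$ are left eigenvectors for distinct eigenvalues, so these functions are local coordinates.

Along a run, $\zeta(x(k))=\beta\lambda^k$ for all large $k$ and some constant $\beta$. We call the run *regular* if the assumptions above hold and $\beta\ne0$. By Lemma 1, different shifts of $x(0)$ give different values of $\beta$. Thus, under (6), at most one run starting in $x(0)+\mathbb Re$ is not regular.

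For a regular run put $z_0=\zeta/\beta$. There is then $k_1$ with $z_l(x(k))=\rho_l^k$ for $0\le l\le d$ and $k\ge k_1$. Write $a_\alpha(\phi)$ for the Taylor coefficients of a function $\phi$ in the coordinates $(z_0,\dots,z_d)$. Let $r_-$ and $r_+$ be the least and the greatest of $|\rho_0|,\dots,|\rho_d|$.

**Lemma 7.** *Fix a regular run, a small neighbourhood of $y^*e$ in $K$, and integers $0\le m<M$. There are $C,\nu,k_2$ such that, for all $\phi$ of class $C^M$ on this neighbourhood, all $|\alpha|\le m$ and all $k\ge k_2$,*

$$|a_\alpha(\phi)|\le Cr_-^{-mk}\Big(\max_{k\le j<k+\nu}|\phi(x(j))|+\|\phi\|_{C^M}\,r_+^{Mk}\Big).\tag{8}$$

*In particular, an analytic $\phi$ that vanishes at $x(k)$ for all large $k$ vanishes near $y^*e$.*

*Proof.* Taylor's formula gives

$$\phi(x(j))=\sum_{|\alpha|<M}a_\alpha(\phi)(\rho^\alpha)^j+O\big(\|\phi\|_{C^M}r_+^{Mj}\big).\tag{9}$$

Let $\nu$ be the number of terms in the sum. For $k\le j<k+\nu$, these equations form an invertible Vandermonde system in the unknowns $a_\alpha(\phi)(\rho^\alpha)^k$. Its matrix does not depend on $k$, and solving it gives (8). For the last assertion, choose $M$ with $r_+^M<r_-^m$ and let $k\to\infty$. ∎

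**Theorem 8.** *For a regular run the following hold.*

*(i) An analytic tuple $g$ lies in $\mathcal H$ if and only if $R_g$ vanishes on $K\cap J^n$. This holds if and only if $g^{(m)}(y^*)\perp K_m$ for all $m\ge0$.*

*(ii) If the points $p_i$ are distinct, $\mathcal H$ consists of polynomials of degree at most $n-d-1$, and*

$$\dim\mathcal H=\sum_{m\ge0}(n-\dim K_m)\le n-1+\binom{n-d}2.$$

*For $d=n-1$ only constants are concealed. For $d=1$ the dimension is $n(n-1)/2$, so (5) is sharp.*

*(iii) Let $m\geq0$ and $M\geq1$ be integers with $\theta:=1-\dfrac{m\log r_-}{M\log r_+}>0$. There is $C$ with the following property. If $0<\varepsilon<1/2$, $\|g\|_{C^M(J)}\le1$, and $|R_g(x(k))|\le\varepsilon$ for $k\le C\log(1/\varepsilon)$, then*

$$\operatorname{dist}\big(g^{(m)}(y^*),K_m^\perp\big)\le C\varepsilon^\theta.$$

In (iii) the competing costs need not be analytic and the data need not be exact. The constant $C$ depends on the run and on $m$ and $M$.

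*Proof.* (i) The first equivalence follows from Lemma 7 and the connectedness of $K\cap J^n$. The Taylor term of degree $m$ of $R_g|_K$ at $y^*e$ is

$$v\mapsto\frac1{m!}\sum_ig_i^{(m)}(y^*)\,v_i^m.\tag{10}$$

By polarisation, it vanishes on $K$ exactly when $g^{(m)}(y^*)\perp K_m$.

(ii) Since $e\in K$, the spaces $K_m$ increase with $m$. If $K_{m+1}=K_m$, then $K_m$ is the algebra generated by $K$ under entrywise multiplication. This algebra contains $e$ and separates the agents, so it is $\mathbb R^n$. As $\dim K_1=d+1$, we obtain $\dim K_m\ge\min\{n,d+m\}$ for $m\ge1$. The bounds now follow from (i). For $d=1$ we have $\dim K_m=\min\{n,m+1\}$, which gives $n(n-1)/2$.

(iii) Apply (8) to $R_g|_K$ with $k=\max\{k_2,\lceil\log\varepsilon/(M\log r_+)\rceil\}$. All Taylor coefficients of degree at most $m$ are then $O(\varepsilon^\theta)$. This bound persists on changing to linear coordinates on $K$, so it applies to (10). Finally, (10) is the image of $g^{(m)}(y^*)$ under a fixed linear map with kernel $K_m^\perp$. ∎

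When the costs come from a finite linear model, the disclosure is generically as fast as counting equations allows.

**Theorem 9.** *Let $K$ and $\mathcal H$ belong to a regular run. Let $\mathcal F$ be a finite-dimensional space of analytic tuples, and put $N=\dim\mathcal F-\dim(\mathcal F\cap\mathcal H)$. Let $U\subset K$ be a connected open neighbourhood of $y^*e$ consisting of initial states of runs. For almost every $x(0)\in U$,*

$$\{g\in\mathcal F:\ R_g(x(k))=0\text{ for }0\le k<N\}=\mathcal F\cap\mathcal H.$$

*For no initial state do fewer than $N$ broadcasts suffice.*

*Proof.* By Theorem 8(i), the functions $R_g|_K$ with $g\in\mathcal F$ form a space of dimension $N$. Order the monomials in $(z_0,\dots,z_d)$ by degree and then lexicographically. Gaussian elimination gives a basis $\phi_1,\dots,\phi_N$ whose lowest terms are distinct monomials $z^{\alpha_1},\dots,z^{\alpha_N}$. The function

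$$\Delta(x)=\det\big[\phi_j(F^k(x))\big]_{0\le k<N,\ 1\le j\le N}$$

is analytic on $U$. Since $F$ is diagonal in these coordinates, the coefficient of $z^{\alpha_1+\dots+\alpha_N}$ in $\Delta$ is $\det[(\rho^{\alpha_j})^k]\neq0$. Hence $\Delta\ne0$ almost everywhere, which is the first claim. Fewer than $N$ linear conditions cannot define a subspace of codimension $N$. ∎

### 3.3 Listening to the Broadcast Alone

We now consider a listener who knows $\mu$ and the whole sequence $u(k)$, but not the network, the states, or $n$. Call a regular run *audible* if no $f_i$ is a polynomial, the points $p_i$ are distinct, and

$$\sum_if_i''(y^*)\,v_{l,i}\ne0\qquad(l=1,\dots,d).\tag{11}$$

Condition (11) says that every excited mode reaches the broadcast to first order.

**Theorem 10.** *Let two audible runs have the same gain and the same broadcast sequence. They may differ in all other data, which we mark by a tilde for the second run.*

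*(i) The sets $\{\lambda,\rho_1,\dots,\rho_d\}$ and $\{\tilde\lambda,\tilde\rho_1,\dots,\tilde\rho_{\tilde d}\}$ coincide.*

*(ii) Suppose that $\lambda=\tilde\lambda$. Then $n=\tilde n$ and, after relabelling the agents,*

$$x(k)-y^*e=\tilde x(k)-\tilde y^*e\quad\text{for all }k.$$

*Near $y^*$, the tuple $\tilde f'(\cdot+\tilde y^*-y^*)-f'$ agrees with a polynomial tuple in $\mathcal H$. If $d=n-1$, this tuple is constant and $P=\tilde P$.*

*(iii) The equality $\lambda=\tilde\lambda$ holds automatically if all $f_i'$ and $\tilde f_j'$ are rational functions and the rational map $h$ in (2) has degree at least two.*

*Proof.* Since $\sigma(k+1)=\sigma(k)-\mu u(k)$ and $\sigma(k)\to0$, both runs have the same coordinate $\sigma(k)=\mu\sum_{j\ge k}u(j)$.

(i) Write $\sigma=S(z_0,z)$ in the linearising coordinates of the first run, and let $E=\{\rho^\alpha:a_\alpha(S)\ne0\}$. By (9), for every $r>0$,

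$$\sigma(k)=\sum_{|\rho^\alpha|>r}a_\alpha(S)(\rho^\alpha)^k+O(r^k).$$

A finite exponential sum with distinct bases of modulus greater than $r$ is $O(r^k)$ only if all its coefficients vanish. Hence the sequence $\sigma(k)$ determines $E$.

We have $S(0)=0$, and $\partial_0S(0)\ne0$ because $(\sigma,z)$ and $(z_0,z)$ are both coordinate systems. By (7), $S(\rho_0z_0,\dots,\rho_dz_d)=S-\mu R(S,z)$. Differentiating at the origin gives

$$(\lambda-\rho_l)\,\partial_lS(0)=\mu\sum_if_i''(y^*)v_{l,i}\neq0\qquad(l\geq1).$$

So $E$ contains $\rho_0,\dots,\rho_d$ and does not contain $1$. By (6), the $\rho_l$ are exactly the elements of $E$ that are not products of two or more elements of $E$. The same description applies to the second run.

(ii) Number the modes so that $\rho_l=\tilde\rho_l$. The two runs then have the same coordinates $(\sigma(k),z(k))$, and $R-\tilde R$ vanishes along them. By Lemma 7, near the origin,

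$$\sum_{i=1}^nf_i'\big(y^*+\sigma+\langle p_i,z\rangle\big)=\sum_{j=1}^{\tilde n}\tilde f_j'\big(\tilde y^*+\sigma+\langle\tilde p_j,z\rangle\big).\tag{12}$$

Move all terms to one side and collect those belonging to the same point of $\{p_i\}\cup\{\tilde p_j\}$. Restrict to $z=\tau a$, where $\langle\cdot,a\rangle$ separates these points. By Lemma 3 each collected term is a polynomial.

No cost is a polynomial, and each point occurs at most once on either side of (12). So each point occurs on both sides. Thus $n=\tilde n$ and, after relabelling, $p_i=\tilde p_i$. This gives the assertion on the states.

The assertions on the costs follow from (12) and Theorem 8. If $d=n-1$, the matrices $P$ and $\tilde P$ agree on the basis $e,v_1,\dots,v_d$.

(iii) Suppose that $\lambda\ne\tilde\lambda$. By (i) we may number the modes so that $\tilde\rho_1=\lambda$, $\rho_1=\tilde\lambda$, and $\tilde\rho_l=\rho_l$ for $l\ge2$. Lemma 7 now gives the identity

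$$R(S,z_1,z_2,\dots,z_d)=\tilde R(S,z_0,z_2,\dots,z_d).$$

Set $z_1=\dots=z_d=0$ and $\psi(z_0)=S(z_0,0)$. Then $T(\psi(z_0),z_0)=0$, where

$$T(\sigma,z_0)=R(\sigma,0)-\tilde R(\sigma,z_0,0,\dots,0).$$

The function $T$ is rational and regular at the origin, with $\partial_\sigma T(0)=(\tilde\lambda-\lambda)/\mu\ne0$. So the nonconstant germ $\psi$ is algebraic. It also satisfies $\psi(\lambda z_0)=h_0(\psi(z_0))$, where $h_0(\sigma)=h(y^*+\sigma)-y^*$.

It is classical that this forces $\deg h=1$, and we recall the argument. Let $\mathbb E=\mathbb R(z_0,\psi)$. The substitution $z_0\mapsto\lambda z_0$ maps $\mathbb E$ isomorphically onto its subfield $\mathbb E'=\mathbb R(z_0,h_0(\psi))$, and maps $\mathbb R(z_0)$ onto itself. So $\mathbb E$ and $\mathbb E'$ have the same finite degree over $\mathbb R(z_0)$, and $\mathbb E'=\mathbb E$. The same isomorphism gives

$$[\mathbb E:\mathbb R(\psi)]=[\mathbb E:\mathbb R(h_0(\psi))]=[\mathbb E:\mathbb R(\psi)]\cdot\deg h.$$

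These degrees are finite, so $\deg h=1$, contrary to the hypothesis. ∎

## 4 Consequences for a Speed Advisory System

In the application of [1,2], $x_i(k)$ is the speed recommended to vehicle $i$. After renaming coefficients, the emission model used there is

$$f_i(y)=\frac{a_i}y+\sum_{m=0}^5c_{i,m}y^m.\tag{13}$$

We assume that $a_i>0$ and that (3) holds on an interval of positive speeds.

**Switched networks.** A nonzero multiple of $y^{-2}$ plus a polynomial is never an exponential polynomial. Suppose that the recurrent clusters span $\mathbb R^n$. Then, on any strongly ergodic network and apart from the exceptions in Theorem 4, an observer of the run learns every $a_i$.

**Fixed networks.** Take equal weights on a connected undirected graph with Laplacian $L$, so that $P=I-\eta L$. Let $\vartheta_1,\dots,\vartheta_d$ be the distinct nonzero eigenvalues of $L$, and let $0<\eta<1/\max_l\vartheta_l$. The hypotheses of Section 3.2 are then generic, for the following reasons.

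1. For each nonzero integer vector $m$, the equation $\prod_l(1-\eta\vartheta_l)^{m_l}=1$ has finitely many solutions $\eta$. So (6) holds after excluding countably many $\eta$, and then countably many $\mu$.
2. Outside a finite union of proper subspaces, $x_0$ has distinct entries and excites all $d$ modes.
3. All but at most one of the runs starting in $x_0+\mathbb Re$ are then regular.

Suppose also that the vector $(f_i''(y^*))_i$ has a nonzero component in every eigenspace of $L$. After excluding finitely many further hyperplanes of $x_0$, the regular runs are audible.

For the derivatives in model (13), the space $\mathcal F$ of Theorem 9 has dimension $6n$. When the $p_i$ are distinct, Theorem 8 gives

$$N=n+\sum_{m=0}^4\dim K_m\le5n+1.$$

On a complete graph with $n\ge5$ this is $n+15$. For a fleet of twenty vehicles, the size simulated in [1], a generic run thus discloses in exact arithmetic everything it ever will within 101 broadcasts. On a complete graph it does so within 35.

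**Corollary 11.** *Among audible runs with a given gain and costs of the form (13) with all $a_i>0$, the broadcast sequence determines the number of vehicles and the optimal speed $y^*$. Up to relabelling, it determines every $a_i$ and every recommended speed $x_i(k)$. If $d=n-1$, it also determines $P$ and all $c_{i,m}$ with $m\ge2$.*

*Proof.* The map $h$ has a double pole at $0$, so Theorem 10(iii) and then Theorem 10(ii) apply. The rational function $\tilde f_i'(y+\tilde y^*-y^*)-f_i'(y)$ is a polynomial, so its poles cancel. This forces $\tilde y^*=y^*$ and $\tilde a_i=a_i$. The remaining claims are those of Theorem 10(ii). ∎

**Remark 12.** Some information is always protected. The constants $c_{i,0}$ never enter (1), and the $c_{i,1}$ enter only through their sum. Without prior knowledge of these coefficients, no run determines the individual marginal costs $f_i'(y^*)$. If the vehicles come from a published list of classes with distinct values of $a_i$, however, the disclosed $a_i$ identifies the class, and with it the whole cost.

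## 5 Conclusion

We have determined what system (1) conceals about analytic costs under the gain condition (3). On any strongly ergodic network whose states are pairwise distinct infinitely often, and outside countably many gains and one shift, at most $n(n-1)/2$ parameters of the derivatives stay hidden from an observer of the run. For regular runs on fixed graphs with distinct initial states, the complete graph attains this bound. A graph with simple spectrum and all modes excited hides only the affine terms of the costs.
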